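# Generic Compositional Meanings and the Inference of Context-Free Grammars from Positive Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

No learner identifies all context-free languages from positive examples (Gold 1967), even with unlabeled derivation trees and a fixed meaning for each word. We show that this changes when each production has its own random or generic semantic operation. First, take any context-free grammar with any non-erasing typed λ-calculus semantics, and let each production add a geometrically distributed number of modifiers to its result, at an arbitrarily small known rate. For every $\delta>0$, a single learner identifies the language in the limit from sentence–meaning pairs with probability at least $1-\delta$. For unambiguous grammars, a random compositional meaning of one bit suffices. Second, let meanings be exact real numbers composed by generic operations of the form $xy+bx+cy+d$, and let the meanings of three words per lexical category be known. A polynomial-time algorithm then recovers the grammar, however ambiguous, together with its semantics and all remaining word meanings. It succeeds on every sample containing a characteristic set whose size is polynomial in the size and thickness of the grammar.

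## Introduction

A learner that sees only correct sentences is never told that its guess is too large. Every finite sample of $a^*b$ is also a sample of a finite sublanguage, and if that sublanguage is the target, no later example refutes the infinite guess. Gold (1967) turned this observation into a proof that the context-free languages cannot be identified in the limit. Positive results typically restrict the form of the grammar (Sakakibara 1992), bound its number of rules or lexical entries (Shinohara 1994; Kanazawa 1996), or assume that examples are drawn at random (Horning 1969).

Oates, Armstrong, Harris, and Nejman (2004) asked whether meanings can supply what strings lack. They gave a class of grammars for which lexical types determine the parse of every sentence, so that Sakakibara's algorithm can be applied to its reversible members. They also showed how syntax determines lexical types from a few known ones. They left two problems open. One is to learn syntax when sentences have several semantically valid parses. The other is to converge provably on both grammar and lexicon from a small stock of known words.

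We start from a premise of that paper: syntactic rules correspond one-to-one with semantic rules. There, every semantic rule is function application, so productions cannot be told apart by their effect on meanings. Suppose instead that each has an operation of its own. A recursive grammar for $a^*b$ then applies one operation repeatedly. A grammar for a large finite part of $a^*b$ needs many productions, whose operations imitate that regularity only by coincidence. Meanings therefore carry evidence about whether a production is being reused.

This paper makes three contributions.

1. After a small random perturbation of a non-erasing λ-calculus semantics, the language of *every* context-free grammar is identifiable in the limit with probability $1-\delta$. No bound on the grammar is assumed, and the order of examples is adversarial. For unambiguous grammars with cancellative operations, two possible meanings are enough (Theorem 1).
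2. Several conditions in this result are necessary. The failure probability cannot be zero, meanings cannot depend only on words and tree shapes, and a finite set of meanings does not suffice for ambiguous grammars (Theorem 2).
3. For a family of generic numerical operations, with three known words per lexical category, one polynomial-time algorithm solves both problems above. It needs neither reversibility nor a bound on ambiguity (Theorem 3).

## Background

This section fixes the learning model and the random semantics used in the first two theorems.

### Identification from Sentences and Meanings

A *grammar* $G=(N,\Sigma,P,S)$ is a context-free grammar in Chomsky Normal Form over a known finite vocabulary $\Sigma$. Its productions are *binary* ($A\to BC$) or *lexical* ($A\to a$). Target grammars have a non-empty language and no useless productions. For $P'\subseteq P$, let $L(P')$ be the language generated from $S$ using only $P'$. An *unlabeled derivation tree* (UDT) is the bracketing that a derivation imposes on its string. Strings are ordered by length and then alphabetically, so replacing a substring by a smaller one makes the whole string smaller.

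A *semantics* gives each lexical production a meaning and each binary production an operation on meanings. Derivations are evaluated bottom-up. An *example* is a pair $(w,m)$ in which $m$ is the meaning of some derivation of $w$ from $S$. A *text* is an infinite sequence containing all and only the examples.

A *learner* is a computable map from finite sequences of examples to grammars. It *succeeds* on $G$ and a semantics if, on every text, its output converges to one grammar for $L(G)$. Probabilities always refer to the choice of semantics. The text may depend on that choice.

### Two Models of Random Semantics

As in smoothed analysis (Spielman & Teng 2004), an adversary chooses the grammar and a semantics. Each production is then perturbed independently, once and for all, at a fixed rational rate $\varepsilon>0$.

In the *finite model*, meanings lie in $Q=\{0,\dots,q-1\}$, where $q\ge2$. The adversary's operations are *cancellative*: fixing either argument gives a bijection of $Q$. With probability $\varepsilon\le1$, a production's result is passed through a uniformly chosen permutation of $Q$. For $q=2$, each production either preserves or reverses a polarity.

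In the *λ-model*, the adversary assigns each non-terminal a simple type over $e$ and $t$, and each production a closed λ-term of the appropriate type. Terms may contain constants and must be *non-erasing*, meaning that every bound variable is used. Each production $r$ draws an integer $\theta_r\ge0$ with $\Pr[\theta_r\ge j]=\varepsilon^j$, where $\varepsilon<1$. Its result $M$ is replaced by
$$\lambda x_1\dots x_k.\ \Diamond^{\theta_r}(M\,x_1\dots x_k).$$
Here $M\,x_1\dots x_k$ has basic type, and $\Diamond$ is a constant modifier of that type. A production is thus unchanged with probability $1-\varepsilon$. Meanings are βη-normal forms.

## Learning Syntax Using Random Meanings

We show that a grammar which needs many steps to exhaust its language has meanings that are hard to predict. A simple predictor that fits the data therefore bounds the number of steps. Throughout the next two subsections, targets in the finite model are unambiguous, and $L=L(G)$.

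### Stages and Scores

Let $P_0=\emptyset$. While $L(P_{i-1})\ne L$, let $w_i$ be the least string in $L\setminus L(P_{i-1})$, and obtain $P_i$ by adding all productions used in derivations of $w_i$. The added productions are *new* at stage $i$, and those of $P_{i-1}$ are *old*. The process ends after some number $d=d(G)$ of stages and does not depend on the semantics. Every sentence up to $w_i$ belongs to $L(P_i)$.

The *score* $\sigma(w)$ of a sentence is its meaning in the finite model. In the λ-model it is the largest number of occurrences of constants in any meaning of $w$. The scores of $w_1,\dots,w_i$ depend only on the semantics of $P_i$. Put $\gamma=1-\varepsilon+\varepsilon/q$ in the finite model and $\gamma=1-\varepsilon$ in the λ-model.

**Lemma 1** *Given the semantics of $P_{i-1}$, the score of $w_i$ takes any particular value $m$ with probability at most $\gamma$.*

**Proof:** Consider the finite model first. In the derivation of $w_i$, choose a node $v$ with a new production $r$ and no new production above it. We claim that $r$ occurs at no other node $v'$. It suffices to construct from $v'$ a smaller sentence whose derivation uses $r$. By unambiguity that sentence lies outside $L(P_{i-1})$, contradicting the choice of $w_i$.

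If $v'$ is below $v$, replace the subtree at $v$ by the subtree at $v'$.

Otherwise the nodes are incomparable, so $v$ has a parent with an old production. The left-hand side $A$ of $r$ then occurs in the derivation of some $w_j$ with $j<i$. Let $D$ derive the least string derivable from $A$. Substituting $D$ into the derivation of $w_j$ gives a sentence no greater than $w_j$, so by unambiguity $D$ uses only old productions. Hence $D$ differs from the subtree at $v'$ and, again by unambiguity, has a smaller yield. Substituting $D$ at $v'$ proves the claim.

Now fix all perturbations except that of $r$. The value entering the permutation at $v$ is fixed, and the path from $v$ to the root acts as a bijection. The bound follows.

In the λ-model, normalize the meaning of a derivation $D$ with a fresh constant in place of each $\Diamond^{\theta_r}$. Reducing a non-erasing term loses no constant. Each fresh constant remains applied to an argument of basic type, so restoring $\Diamond^{\theta_r}$ creates no β-redex. The number of occurrences of constants is therefore
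$$n_D+\sum_r n_{D,r}\,\theta_r,$$
where the coefficients are non-negative integers independent of $\theta$, and $n_{D,r}\ge1$ exactly when $D$ uses $r$. The score is the maximum of these expressions over the derivations of $w_i$, each of which uses a new production.

Start the new $\theta_r$ at zero and generate them one after another. For each, toss a coin of bias $\varepsilon$ until it fails, adding one for every success.

If the initial score is at least $m$, choose a new $r$ in a maximizing derivation. With probability $\varepsilon$ we get $\theta_r\ge1$, and the final score exceeds $m$.

Otherwise, consider the first success, if any, that brings the score to at least $m$. Its production occurs in a derivation that is now maximizing. With probability $\varepsilon$ the next toss also succeeds, and the score exceeds $m$.

In both cases $\Pr[\sigma(w_i)>m]\ge\varepsilon\Pr[\sigma(w_i)\ge m]$, which gives the bound. □

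In an ambiguous grammar, one stage can add arbitrarily many productions. A large stage, however, reveals itself through a large score.

**Lemma 2** *For each rational $\delta>0$ there is a computable function $f$, independent of the target, such that with probability at least $1-\delta/2$ every stage $i$ adds at most $f(i,w_i,\sigma(w_i))$ productions. In the finite model this holds with certainty.*

**Proof:** In the finite model take $f(i,w,m)=2|w|$. In the λ-model take the least integer $f\ge 0$ with
$$(1-\varepsilon^{m+1})^f\le\delta\,2^{-i-m-2}.$$
If $\sigma(w_i)=m$, then $\theta_r\le m$ for every new $r$. When there are more than $f(i,w_i,m)$ new productions, this has probability at most $\delta\,2^{-i-m-2}$. Sum over $i\ge1$ and $m\ge0$. □

### Identification in the Limit

**Theorem 1** *Fix either model, its rate $\varepsilon$, and a rational $\delta>0$. There is a learner that succeeds with probability at least $1-\delta$ for every grammar (unambiguous in the finite model) and every permitted choice of the adversary. In the finite model it also converges to a program giving the meaning of every sentence, and its failure probability is at most $\min(\delta,\,d\gamma^d)$, where $d=d(G)$.*

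**Proof:** Enumerate all pairs of a grammar and a semantics in the model. Let $g_1,g_2,\dots$ be their score functions, taking the maximum over derivations, or zero when there is none. These functions are uniformly computable, and one of them equals $\sigma$ on $L$. Choose a computable sequence $1\le d_1<d_2<\cdots$ with $\gamma^{d_k}\le\delta\,2^{-k-1}$.

Put $h_0=0$ and define
$$W_i=\{\min(L\setminus L(H)) : H\text{ has at most }h_{i-1}\text{ productions and }L\not\subseteq L(H)\},$$
$$h_i=h_{i-1}+\max_{w\in W_i}f(i,w,\sigma(w)).$$
Up to renaming there are finitely many such grammars $H$, including the empty one. The sets $W_i$ are therefore finite, non-empty and nested. On the event of Lemma 2, induction gives $w_i\in W_i$ and $|P_i|\le h_i$ for all $i\le d$.

Call $k$ *confirmed* if $g_k=\sigma$ on $W_{d_k}$. In the finite model, require agreement on all of $L$. Let $k^*$ be the least confirmed index. If $d_{k^*}\ge d$, then $P_d$ is a grammar for $L$ with at most $h^*=h_{d_{k^*}}$ productions.

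If $d_{k^*}<d$, then for some $k$ with $d_k<d$ the function $g_k$ predicts the scores of $w_1,\dots,w_{d_k}$. By Lemma 1, this has probability at most $\gamma^{d_k}$ for each $k$, and at most $\delta/2$ in total. Thus $h^*$ is a valid bound with probability at least $1-\delta$. In the finite model, $g_k$ must predict all $d$ scores, and fewer than $d$ indices have $d_k<d$. This gives the bound $d\gamma^d$.

After $n$ examples, the learner evaluates these definitions using the strings and largest scores seen so far, and takes the least $k\le n$ that appears confirmed. For each $H$, the least observed string outside $L(H)$ eventually equals $\min(L\setminus L(H))$, or never exists if $L\subseteq L(H)$. The observed score of each sentence also reaches its true value. By induction, each $W_i$ and $h_i$ is eventually correct. So is the verdict on each $k$, since in the finite model observed scores are exact and every disagreement eventually appears. The learner thus converges to $k^*$ and $h^*$.

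It then lists the grammars within its current bound that generate all observed strings. It outputs the first of those generating the fewest strings of length at most $n$, or a default if any search is empty. Eventually the list consists of the grammars with at most $h^*$ productions whose languages contain $L$. For large $n$, each proper superset has more strings of length at most $n$ than $L$ has. If $h^*$ is valid, the output converges to a grammar for $L$. In the finite model, $g_{k^*}$ gives the meanings. □

In the λ-model, the proof needs only that the grammars of each size and the derivations of each string form computable finite lists. It therefore also applies to productions $A\to a$, $A\to aB$ and $A\to aBC$. Each of these is a lexical entry applied to its arguments. Function application is thus an adequate semantic rule, provided that separate entries for a word are perturbed separately.

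### Limits on What Meanings Can Do

We use the locking lemma of Blum and Blum (1975). If a learner converges to a grammar for $L$ on every text for a set $R$ of examples, then some finite sequence from $R$ makes it output a grammar for $L$ on every continuation within $R$. Consequently, if $R$ is an increasing union of example sets whose languages differ from $L$, the learner fails on all but finitely many of them.

**Theorem 2**

1. *In the finite model with $q=2$ and $\varepsilon=1$, any learner whose failure probability is below $1/4$ on all unambiguous targets fails with probability at least $2^{-d}$ on some target with $d$ stages, for every large $d$.*
2. *Suppose instead that meaning is a function of the string and its UDT, and that this function is drawn from a distribution independent of the grammar. For $\delta<1/2$, no learner has failure probability at most $\delta$ on all unambiguous grammars.*
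3. *If ambiguous grammars are admitted to the finite model, every learner has targets on which its success probability is arbitrarily small.*

**Proof:** Let $G_\infty$ have productions $S\to b$, $S\to AS$ and $A\to a$. Let $G_n$ have start symbol $S_n$ and productions $A\to a$, $S_j\to b$ for $1\le j\le n$, and $S_j\to AS_{j-1}$ for $2\le j\le n$. Then $L(G_n)=\{a^ib:i<n\}$ and $d(G_n)=n$.

For part 1, let the adversary use the value 0 and addition modulo 2. All sentences mean 0 with probability $1/4$ in $G_\infty$ and $2^{-n}$ in $G_n$. The learner must succeed on the all-zero examples of $G_\infty$, so it fails on those of $G_n$ for all large $n$.

For part 2, the grammars assign the same UDTs to their common sentences. For each meaning function, success on $G_\infty$ therefore implies failure on all but finitely many $G_n$. By Fatou's lemma, the failure probabilities on $G_n$ have lower limit at least $1-\delta>\delta$.

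For part 3, add to each grammar a start symbol $S'$ and productions $S'\to B_jX$ and $B_j\to a$ for $1\le j\le J$, where $X$ is the old start symbol. With probability at least $1-q^2(1-\varepsilon/q)^J$, every meaning of $X$ is sent to every element of $Q$ by one of these productions. The examples are then all pairs of a sentence and an element of $Q$. By the locking lemma, the learner fails on one of these example sets. Now let $J$ grow. □

Part 1 shows that the bound $d\gamma^d$ is tight in this case up to the factor $d$. Part 2 covers function application with one meaning per word, and explains why that setting requires a restriction such as reversibility. It also covers independent random labels on sentences, so randomness alone does not help.

## Learning Syntax Using Seed Words

The learner of Theorem 1 uses exhaustive search and need not find the target's trees. We now give an efficient learner that does, for a numerical semantics.

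Each word $a$ has a real meaning $x_a$, shared by all its lexical productions. A binary production $r$ has a left *slot* $r0$ and a right slot $r1$. It combines meanings $x$ and $y$ into
$$(x+p_{r0})(y+p_{r1})+c_r.$$
These are exactly the operations $xy+bx+cy+d$. They can be viewed as conjunction of degrees of truth with a production-specific affine correction, and they resemble the combined additive and multiplicative model of Mitchell and Lapata (2008). The root of a derivation fills a special slot with $p_{\rm root}=0$.

The semantics is *generic* if the numbers $x_a,p_{r0},p_{r1},c_r$ are algebraically independent over $\mathbb Q$. This holds outside a set of measure zero. We assume it from now on, and treat these numbers as indeterminates in proofs. Arithmetic and equality tests have unit cost.

The learner knows the meanings of certain words, called *seeds*. A grammar is *seeded* if each non-terminal with a lexical production has lexical productions for at least three seeds. The learner is not told the categories of the seeds or any of the operations. Seeded grammars are not identifiable from strings and UDTs, as one sees by replacing $a$ and $b$ above with three words each.

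### Matching Readings Across Sentences

The *skeleton* $T$ of a derivation is its binary tree, with productions at interior nodes and the words removed. For a node $v$ in slot $s$, put $\kappa_v=c_r+p_s$ if $v$ carries production $r$, and $\kappa_v=p_s$ if it is a leaf. Define
$$\Phi_v=z_i+\kappa_v\ \text{ at the $i$th leaf},\qquad \Phi_v=\Phi_{v0}\Phi_{v1}+\kappa_v\ \text{ otherwise},$$
where $v0$ and $v1$ are the children of $v$. The meaning of the derivation is the root polynomial $\Phi_T$ evaluated at its word meanings. It is affine in each $z_i$. As a polynomial in all the indeterminates, each $\Phi_v$ has zero constant term. Its linear part is $\kappa_v$ at an interior node and $z_i+\kappa_v$ at a leaf.

**Lemma 3** *The polynomial $\Phi_T(z,\dots,z)$ determines $T$.*

**Proof:** Set every $z_i$ to $z$, and let $I$ be the prime ideal generated by the parameters in $\mathbb Q[p,c]$. For a non-root node $v$, the polynomial $\Phi_v$ is monic in $z$ and is a power of $z$ modulo $I$. Its value at $z=0$ is congruent to $\kappa_v$ modulo $I^2$, so it is not in $I^2$. By Eisenstein's criterion, $\Phi_v$ is irreducible.

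If $\Phi_T=z$, then $T$ is a leaf. Otherwise the linear part $c_r$ names the root production. The monic irreducible factors of $\Phi_T-c_r$ are the polynomials of the two children. The left one is the factor whose linear part involves $p_{r0}$. Subtract the slot parameters and apply the same argument to the subtrees. □

Each example therefore has a unique skeleton. An ambiguous sentence may appear with many meanings, and the learner must decide which reading of one sentence corresponds to which reading of another.

**Lemma 4** *Let three examples with meanings $y,y',y''$ have strings that differ only at one position, where they contain distinct words $a,a',a''$. They have the same skeleton if and only if $(x_a,y)$, $(x_{a'},y')$ and $(x_{a''},y'')$ are collinear.*

**Proof:** A common skeleton gives collinearity because $\Phi_T$ is affine in each variable. Conversely, collinearity is the polynomial identity
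$$(y-y')(x_a-x_{a''})=(y-y'')(x_a-x_{a'}).$$
It shows that $y$ and $y'$ become equal when $x_{a'}$ is replaced by $x_a$. They remain equal when all word meanings are replaced by $z$, so their skeletons agree by Lemma 3. The argument for $y''$ is symmetric. □

The learner joins every collinear triple of this kind whose three words are seeds, and calls the connected components *families*. All members of a family share a skeleton.

An example is *surrounded* if, for every two of its seed positions $i$ and $j$, its family contains three variants: one with another seed at $i$, one with another seed at $j$, and one with both of these replacements. If it has only one seed position, we require one variant there. The variants determine the restriction of $\Phi_T$ to $z_i$ and $z_j$, with the other variables held at the example's word meanings.

### Recovering Trees

Consider a three-word sentence whose first two words form a constituent. Its meaning has the form
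$$\big((z_1+\kappa_1)(z_2+\kappa_2)+\kappa\big)(z_3+\kappa_3)+\kappa'.$$
A single value of $z_3$ cancels the influence of both $z_1$ and $z_2$. The values of $z_1$ that cancel $z_2$ and $z_3$ are different. The next lemma extends this observation. It is a simple case of reconstructing a read-once formula from its restrictions (Bshouty, Hancock, & Hellerstein 1995).

**Lemma 5** *Let $U$ be a binary tree with arbitrary constants $\kappa_v$, and let $\alpha\ne0$. Fix a base point at which (i) no $\Phi_v$ vanishes, and (ii) for each leaf $i$, the $\Phi_v$ on its path to the root have distinct zeros as functions of $z_i$ alone. Then $U$, its constants and $\alpha$ can be computed in polynomial time from the restrictions of $\alpha\Phi_U$ to at most two variables.*

**Proof:** For $v$ on the path from leaf $i$, the slope of $\Phi_v$ in $z_i$ is a product of sibling values. It is non-zero by (i). Let $\rho(v,i)$ be the zero of this affine function.

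For leaves $i\ne j$, let $v$ and $v'$ be the children of their lowest common ancestor that contain $i$ and $j$, respectively. The restriction to $z_i,z_j$ has the form
$$\beta\,(z_i-\rho(v,i))(z_j-\rho(v',j))+\beta',\qquad\beta\ne0,$$
so its coefficients give $\rho(v,i)$.

For fixed $i$, group the positions $j$ by this number. By (ii), the groups are the leaf sets of the siblings of the nodes on the path from $i$. Every non-root node is such a sibling for some $i$, so this determines $U$.

Compute the non-root constants bottom-up. At a leaf, $\kappa_v=-\rho(v,i)$. At an interior node, $\kappa_v$ is $-\Phi_{v0}\Phi_{v1}$ evaluated at $z_i=\rho(v,i)$, for any leaf $i$ below it. Finally, the slope and intercept of the restriction to $z_1$ give $\alpha$ and the root constant. □

A generic derivation satisfies (i), since each $\Phi_v$ has a non-zero linear part. For (ii), choose $z_i$ so that $\Phi_v=0$. The value at a proper ancestor $v'$ is then given by the recursion with $\Phi_v$ replaced by 0. This is a polynomial with linear part $\kappa_{v'}\ne0$.

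### Recovering Productions

The *thickness* $\tau$ of $G$ is the largest, over its non-terminals, of the length of a shortest derivable string. As is usual for context-free grammars (Yoshinaka 2008), we allow a characteristic set (de la Higuera 1997) to depend polynomially on $\tau$.

We construct such a set $E_G$ for a seeded grammar. For each non-terminal $A$, fix a shortest derivation $D_A$ whose words are seeds. For a production $r=A\to BC$, let $D_r$ apply $r$ to $D_B$ and $D_C$. For a lexical production $r$, let $D_r$ consist of $r$ alone.

For each slot $s$ and each production $r$ that can fill it, choose a sentence derivation with $D_r$ in slot $s$ and only seeds elsewhere. A path of at most $|N|$ productions reaches $s$, so a sentence of length at most $(|N|+2)\tau$ suffices. At each seed position of this derivation, choose two other seeds of the same non-terminal. Put into $E_G$ the derivation's example and all variants that use these alternatives in at most two positions.

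The set $E_G$ has $O(|P|^2|N|^2\tau^2)$ examples. In any sample containing it, each chosen derivation with at least two words is surrounded. Indeed, Lemma 4 joins its example to the single variants, and these to the double variants.

**Lemma 6** *Let $G$ be seeded. From any finite set of examples containing $E_G$, one can compute in polynomial time the binary productions up to renaming, the binary productions and seeds that can fill each slot, and the constant $\kappa$ for each such filling.*

**Proof:** One-word examples show which words fill the root slot. Apply Lemma 5 to every other surrounded example that consists of seeds.

In the resulting trees, join interior nodes $v$ and $v'$ if $\kappa_v=\kappa_{v'}$ or $\kappa_{v0}=\kappa_{v'0}$. By genericity, a constant determines its slot and, at an interior node, its production. Joined nodes therefore carry the same production.

Conversely, a node with production $r$ in slot $s$ has the same constant as the root of the copy of $D_r$ placed in that slot. The roots of all copies of $D_r$ have the same constant at their left child. Hence the connected components correspond exactly to the binary productions.

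The slot of each non-root node is now given by its side and its parent's component. Every filling that appears is permitted by $G$, and every permitted filling by a binary production or seed appears in $E_G$. □

## Inferring the Rest of the Lexicon

So far, word meanings have been used to infer syntax. We now use that syntax to find the categories and meanings of the other words.

**Theorem 3** *There is an algorithm, polynomial in the total length of its sample under unit-cost exact arithmetic, with the following property. Let $G$ be any seeded grammar with a generic numerical semantics as above. Given the seed meanings and any finite set of examples containing $E_G$, it returns:*

- *the grammar $G$, up to renaming and the merging of purely lexical non-terminals that generate the same words;*
- *the meaning of every word that $G$ uses;*
- *operations that give every derivation of a sentence its correct meaning.*

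**Proof:** Apply Lemma 6, and let $K$ be the set of constants in the decoded trees. These are non-zero linear forms in the parameters $p$ and $c$. They include every constant of every skeleton with at least two leaves.

One-word examples give their words' meanings directly. Consider any longer surrounded example with exactly one non-seed position, containing the word $a$. Let $s$ be the slot of that leaf, $v$ its parent and $u$ its sibling. With $\alpha=x_a+p_s$ we have
$$\Phi_v=\alpha\,(\Phi_u+\kappa_v/\alpha).$$
As a function of the seed positions, the meaning is therefore $\alpha\Phi_U$, where $U$ is obtained by deleting the leaf and merging $u$ with $v$. The merged node has constant $\kappa_u+\kappa_v/\alpha$. Each proper ancestor has its constant divided by $\alpha$, and all other constants are unchanged.

Each polynomial of $U$ is a non-zero multiple of the corresponding original polynomial, with the merged node corresponding to $v$. Conditions (i) and (ii) are thus inherited, and Lemma 5 yields $\alpha$ and the constants of $U$.

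Search for $k,k'\in K$ such that $k+k'/\alpha$ is a constant of $U$. Since $\alpha$ involves $x_a$, the numbers $1$ and $1/\alpha$ are linearly independent over $\mathbb Q(p,c)$. Since also $0\notin K$, the only solution is $k=\kappa_u$ and $k'=\kappa_v$.

The value $\kappa_u$ identifies the slot of $u$, and $s$ is the other slot of the same production. A seed can fill $s$, so $p_s$ is known from Lemma 6. We conclude that $a$ can fill $s$ and that $x_a=\alpha-p_s$. Each such conclusion is correct, and $E_G$ supplies one for every non-seed word in every non-root slot it can fill.

Next, join each slot to the binary productions that can fill it. The components containing a production are exactly the non-terminals that have binary productions. The remaining slots belong to purely lexical non-terminals, and we group them by their sets of words. The root slot marks the start symbol. This gives the stated grammar.

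Finally, solve the linear equations $c_r+p_s=\kappa$ for the binary fillings and $p_s=\kappa$ for the lexical ones, with $p_{\rm root}=0$. The true parameters are a solution. Every solution assigns the correct constant to every node of every skeleton, and so gives the correct meanings.

Forming families takes cubically many tests in the number of examples, and the remaining steps are also polynomial. If a step fails on a sample that does not contain $E_G$, the algorithm returns a default. □

Infinite precision is unnecessary when the sampled derivations are fixed before the semantics is drawn. Let their total length be $\ell$. The algorithm's equality tests and divisions involve polynomially many rational functions of degree $O(\ell)$ in the parameters. Draw all parameters and word meanings independently and uniformly from $\{1,\dots,B\}$. A non-zero polynomial of degree $D$ then vanishes with probability at most $D/B$ (Schwartz 1980). For some $B$ polynomial in $\ell$ and $1/\delta$, the run therefore follows the generic one with probability at least $1-\delta$.

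## Conclusion

Theorem 1 shows that a slightly perturbed, non-erasing rule-to-rule semantics makes all context-free languages identifiable with high probability. Theorem 2 shows that meanings attached only to words and tree shapes cannot do this. Theorem 3 carries out the bootstrapping program of Oates et al. (2004) for a generic numerical semantics: three seeds per lexical category yield the syntax, and the syntax yields the remaining lexicon.

The result closest to Theorem 1 is due to Charikar, Kleinberg, and Pabbaraju (2026a; see also 2026b). They show that one bit of annotation per string can make any countable collection of infinite languages identifiable. Their collections are more general, but their annotations are constructed for that purpose. Our labels are computed by the target's own derivations, and most perturbations of any permitted semantics will do. Random labels were used earlier to help learn automata from queries (Angluin et al. 2009). Our union bound over predictors is an Occam argument (Blumer et al. 1987), and identification given a bound on the number of rules is well known (Shinohara 1994).

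Other formal treatments of meaning use categorial grammars with known types (Dudau-Sofronie, Tellier, & Tommasi 2001) or impose distributional conditions (Yoshinaka & Kanazawa 2011). Kuriyama (2026) learns languages that are substitutable relative to a supplied finite monoid. Abend et al. (2017) learn syntax and word meanings jointly, with experimental support. The reconstruction method of Bshouty, Hancock, and Hellerstein (1995) assumes query access to one formula. Our sample mixes values of many unidentified formulas with shared parameters, and Lemmas 3 and 4 are what separate them.

Several questions remain. The learner of Theorem 1 is inefficient, and in the λ-model it identifies only the language. Theorem 3 requires exact meanings, a particular family of operations, and seeds in every lexical category. It would be valuable to extend it to noisy observations and to categories with no seeds, since both arise when meanings come from sensors.
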